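\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}

\begin{document}
\begin{frontmatter}
\title{\textbf{Second-Order Efficiency of Sequential Confidence Intervals for the Gini Index Under Complex Household Survey Design: Sharp Moment Conditions and Heavy Tails}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shivam, Chattopadhyay and Hazra (arXiv:2602.21579) proved first-order efficiency and consistency of a purely sequential and a two-stage confidence interval for the Gini index under a complex survey design. We show that these properties hold whenever the asymptotic variance is positive and finite, and we find the next term of the expected number of clusters. Let $C$ be the optimal number of clusters and $N$ the purely sequential one. For the usual correction terms, and under a mild non-degeneracy condition, $E(N)-C$ is always bounded above, and it is bounded if and only if the cluster means have a finite fourth moment. In that case we give its limit, apart from an arithmetic exception. Otherwise it tends to $-\infty$, and we give an exact asymptotic equivalent without any regularity condition on the tail. For a Pareto tail of index $\gamma\in(2,4)$, the shortfall is an explicit multiple of $C^{2-\gamma/2}$. For the two-stage procedure the behaviour changes at the third moment, and second-order efficiency can fail even for bounded incomes.
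\end{abstract}
\end{frontmatter}

\section{Introduction}\label{S1}
Comparisons of economic inequality between regions or periods usually rest on the Gini index, estimated from a household survey. Let $X\ge0$ be an income with distribution function $F$ and mean $\mu$, and let $\widetilde X$ be an independent copy. The population Gini index is
\begin{equation}\label{gini}
G_X=\frac{E|X-\widetilde X|}{2\mu}=1-\frac1\mu\int_0^\infty\{1-F(x)\}^2\,dx .
\end{equation}
The sample size $C$ needed for a confidence interval of prescribed width depends on an unknown variance. Following \citet{CR}, one therefore replaces it by a stopping time $N$. The procedure is first-order efficient if $E(N)/C\to1$ as the width shrinks. It is second-order efficient if $E(N)-C$ stays bounded \citep{GM}.

Under simple random sampling, \citet{CD} proved first-order efficiency for the Gini index, assuming a fourth moment and a negative moment of order greater than four. \citet{DC} examined second-order efficiency of a related point estimation rule by simulation. For stratified and clustered samples, \citet{BK} gave a variance estimator, \citet{B07} gave the limit distribution, and \citet{DKC} proposed purely sequential and two-stage procedures. \citet{SCH} added sub-stratification and proved first-order efficiency and consistency of both procedures. Their assumptions include third moments, a continuous density and stochastic equicontinuity. The design was later used for population selection by \citet{SCH2}.

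More is known for other parameters. \citet{Sp} obtained first-order efficiency for $U$-statistics under a second moment. Expansions of the form $E(N)=C+\text{constant}+o(1)$ come from the nonlinear renewal theory of \citet{W77} and \citet{LS77,LS79}; see \citet{AW} for random walks in inner product spaces and \citet{MD} for a nonparametric mean. For a rule based on a sample variance, the constant involves the kurtosis. These expansions therefore do not cover Pareto tails of index at most four, which are common models for income. Recently, \citet{BGY} used subsampling to construct fixed-width procedures when the variance itself is infinite.

\subsection{Contribution of this article}
We strengthen the efficiency theorem of \citet{SCH} in three ways. First, we prove it, together with consistency, under a second moment and without smoothness assumptions. Second, we determine the next term of $E(N)$ over the whole finite-variance range. This shows that a fourth moment is necessary and sufficient for second-order efficiency, and it gives the exact shortfall when that moment is infinite. Third, we obtain the corresponding expansion for the two-stage procedure.

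The first-order argument follows \citet{CR}, and the constant in the case of a finite fourth moment has the form familiar from nonlinear renewal theory. The main new results are the heavy-tailed expansions and the necessity of the moment condition. We are not aware of an earlier version of Theorem~\ref{T2}(i) even for the Chow--Robbins rule for a mean.

Section~\ref{S2} gives the design, the notation and the assumptions, and Section~\ref{S3} gives the procedures. The results are stated in Section~\ref{S4} and illustrated in Section~\ref{S5}. Section~\ref{S6} concludes. The lemmas and all proofs are in the Appendix.

\section{Complex survey design and estimator of the Gini index}\label{S2}
The population has strata $s=1,\dots,S$, and stratum $s$ contains a share $\pi_s>0$ of the households. Of $n$ sampled clusters, $n_s=a_sn$ come from stratum $s$, where the $a_s>0$ are fixed rational numbers with sum one. Clusters are drawn with replacement and with probability proportional to size. At each draw, $k$ households are selected from each sub-stratum of the cluster.

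As in the theory of \citet{SCH}, the relation $n_s=a_sn$ holds whenever the data are inspected. Sampling thus proceeds in \emph{rounds} of $b$ clusters, where every $a_sb$ is an integer, and $n$ always denotes a multiple of $b$. Simple random sampling is the case $S=b=1$ with one household per cluster.

Let $\nu_i$ be the weighted income distribution in the $i$th sampled cluster: each sub-stratum receives its share of the households of the cluster, divided equally among its $k$ sampled incomes. For a cluster from stratum $s$, put
\[
p_i=\frac{\pi_s}{a_s},\qquad T_i=\int x\,\nu_i(dx),\qquad f_i(x)=\nu_i((x,\infty)).
\]
The survey-weighted estimators of $\mu$ and of $f_0=1-F$ are
\[
\widehat\mu_n=\frac1n\sum_{i\le n}p_iT_i,\qquad \widehat f_n=\frac1n\sum_{i\le n}p_if_i .
\]
We regard these functions as elements of $L^2(0,\infty)$ and write $|\cdot|$ for every Hilbert norm. Since $0\le f_i\le1$ and $\int f_i=T_i$, we have $|f_i|^2\le T_i$. The Lorenz curve estimator of the Gini index is
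\[
\widehat G_n=1-\widehat\theta_n,\qquad \widehat\theta_n=|\widehat f_n|^2/\widehat\mu_n\in[0,1].
\]
For $n\ge2b$, the linearization variance estimator is
\begin{equation}\label{V}
V_n^2=\sum_{s=1}^S\frac{a_s}{n_s-1}\sum_{i\in s}(u_i-\bar u_s)^2,\qquad
u_i=\frac{p_i\{\widehat\theta_nT_i-2\ip{\widehat f_n}{f_i}\}}{\widehat\mu_n}.
\end{equation}
Here $i\in s$ runs over the sampled clusters of stratum $s$, and $\bar u_s$ is the corresponding average. If $\widehat\mu_n=0$, we set $\widehat G_n=u_i=0$. These are the estimators of \citet{SCH}, with tied incomes counted as in the Lorenz curve formula. Remark~\ref{R1} treats their other convention for ties.

\medskip\noindent\textbf{Notations:}

\noindent N1. In $\mathbb R\oplus L^2(0,\infty)$, let $Z_i=(T_i,f_i)$, $Z_0=(\mu,f_0)$ and $\widehat Z_n=(\widehat\mu_n,\widehat f_n)$. Let $\Gamma(u,f)=1-|f|^2/u$ and $\theta=1-G_X>0$. Then $G_X=\Gamma(Z_0)$ and $\ell:=\nabla\Gamma(Z_0)=(\theta,-2f_0)/\mu$. For $x=(u,f)$, put $w(x)=f-uf_0/\mu$.

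\noindent N2. Let $D_i=p_i(Z_i-EZ_i)$, with first coordinate $\tau_i$. Put $\psi_i=\ip{\ell}{D_i}$, $w_i=w(D_i)$ and $U_i=\ip{f_0}{f_i}\in[0,\mu]$. Symbols without an index refer to a cluster whose stratum is chosen with probabilities $a_s$. The asymptotic variance is $\xi^2=E\psi^2$.

\noindent N3. Let $\chi=E(\psi w)$, and let $\widetilde w$ be an independent copy of $w$. Define
\[
\zeta=\sum_{i=1}^b\left\{\frac{\psi_i^2-4\ip{w_i}{\chi}/\mu}{\xi^2}-1\right\},
\]
which has mean zero. When $ET^3<\infty$, define
\[
\beta=\frac{4E\ip{w}{\widetilde w}^2+4\ip{E(\tau w)}{\chi}+2E|w|^2\,E(\psi\tau)-4\mu E(\psi|w|^2)}{\mu^2\xi^2}.
\]

\noindent\textbf{Assumptions:}

\noindent AN1. The $\nu_i$ are independent random probability measures on $[0,\infty)$, identically distributed within each stratum, with $E\widehat f_n=1-F$ and $0<\mu<\infty$.

\noindent AN2. $0<\xi^2<\infty$.

\noindent AN3. Either $T$ is bounded, or $U$ is non-degenerate in at least one stratum.

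\medskip
Assumption AN1 is all that we use about the design. It covers the scheme above as well as superpopulation models, and it allows any dependence inside a cluster. Since $\psi-\theta pT/\mu$ is bounded, $\xi^2<\infty$ is equivalent to $ET^2<\infty$. Assumption AN3 is needed only for the second-order results. It holds in every finite population. With one household per cluster it follows from AN2, because $x\mapsto E\min(x,X)$ is strictly increasing on the support of $F$.

For confidence level $1-\alpha$ and width $\omega$, the optimal number of clusters is
\[
C=4z_{\alpha/2}^2\,\xi^2/\omega^2,
\]
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. We do not round $C$. Note that AN2 says exactly that $0<C<\infty$.

\section{Sequential Procedures}\label{S3}
We recall the procedures of \citet{SCH}. Fix $\delta>0$. The pilot size $m$ is the least multiple of $b$ that is at least $\max\{2b,(2z_{\alpha/2}/\omega)^{2/(1+\delta)}\}$. Thus $m$ is of order $C^{1/(1+\delta)}$. Those authors take the number $H$ of clusters in the population to be large enough, and accordingly we do not cap the sample size at $H$; see Remark~\ref{R2}.

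\subsection{Purely Sequential Procedure}
After the pilot sample, rounds are added one at a time until
\begin{equation}\label{N}
N=\min\left\{n\ge m:\ n\ge\frac{4z_{\alpha/2}^2}{\omega^2}\left(V_n^2+n^{-\delta}\right)\right\}.
\end{equation}
The reported interval is $I_N$, where $I_n$ has endpoints $\widehat G_n\pm z_{\alpha/2}V_n/\sqrt n$. The usual choices are $\delta=1$ and $\delta=2$. To account for the term $n^{-\delta}$, let $C_\delta$ be the positive root of $x=C(1+x^{-\delta}/\xi^2)$. Then
\[
C_\delta=C+(1+o(1))\,C^{1-\delta}/\xi^2,
\]
so that $C_\delta=C+O(1)$ for $\delta\ge1$.

\subsection{Two-Stage Procedure}
The final number of clusters $Q$ is the least multiple of $b$ with
\begin{equation}\label{Q}
Q\ge\max\left\{m,\ 4z_{\alpha/2}^2V_m^2/\omega^2\right\}.
\end{equation}
The remaining $Q-m$ clusters are drawn together, and the reported interval is $I_Q$.

\section{Results}\label{S4}
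All limits in this section are as $\omega\to0$, and the proofs are in the Appendix. Theorem~\ref{T1} gives the first-order properties under the weakest moment condition for which $C$ is defined.

\begin{theorem}\label{T1}
Under AN1 and AN2,
\[
N/C\xrightarrow{a.s.}1,\qquad E(N)/C\to1,\qquad P(G_X\in I_N)\to1-\alpha .
\]
The same statements hold for $Q$.
\end{theorem}

For the main result, define
\begin{equation}\label{Delta}
g(y)=\left(\frac{\sqrt{1+4y}-1}{2}\right)^2,\qquad
\Delta(C)=C^2\,E\,g\!\left(\frac{\psi^2}{C\xi^2}\right).
\end{equation}
The function $\Delta(C)$ is of the same order as $E\{T^2\min(T^2,C)\}$.

\begin{theorem}\label{T2}
Assume AN1--AN3, and let $\delta>0$.

\noindent(i) If $ET^4=\infty$, then $\Delta(C)\to\infty$ and
\[
E(N)=C_\delta-(1+o(1))\,\Delta(C).
\]
(ii) If $ET^4<\infty$, then $E(N)=C_\delta+O(1)$. If in addition $\delta\ge1$ and $b-\zeta$ is non-arithmetic, then
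\begin{equation}\label{const}
E(N)=C_\delta+\beta-\frac{E\zeta^2}{b}+\frac{EJ^2}{2EJ}+o(1),
\end{equation}
where $J$ is the first positive value of a random walk from zero with steps distributed as $b-\zeta$.
\end{theorem}

\begin{corollary}\label{C1}
Assume AN1--AN3, and let $\delta\ge1$.

\noindent(i) Always $E(N)\le C+O(1)$. Moreover, $E(N)-C=O(1)$ if and only if $ET^4<\infty$.

\noindent(ii) If $P(pT>x)\sim c_0x^{-\gamma}$ as $x\to\infty$, with $c_0>0$, then
\[
C-E(N)\sim2c_0\left(\frac{1-G_X}{\mu\xi}\right)^{\gamma}\times
\begin{cases}
B(2-\gamma/2,\gamma-2)\,C^{2-\gamma/2},&2<\gamma<4,\\
\log C,&\gamma=4,
\end{cases}
\]
where $B$ is the beta function.

\noindent(iii) If $ET^q<\infty$ with $2\le q<4$, then $E(N)-C=o(C^{2-q/2})$. For every function $\varepsilon(C)\to0$, there is a population satisfying AN1--AN3 with $1-E(N)/C\ge\varepsilon(C)$ for all large $C$.
\end{corollary}

Theorem~\ref{T3} gives the counterpart for the two-stage procedure.

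\begin{theorem}\label{T3}
Assume AN1--AN3, and let $\delta>0$.

\noindent(i) If $ET^3=\infty$, then
\[
C-E(Q)\sim\frac{C}{\xi^2}\,E\left[\psi^2\left\{1-\left(1+\frac{\tau}{m\mu}\right)^{-4}\right\}\right],
\]
and the right side divided by $C/m$ tends to infinity.

\noindent(ii) If $ET^3<\infty$, then $E(Q)=C+(\beta+o(1))\,C/m$.

\noindent In particular, $E(Q)-C$ is unbounded unless $ET^3<\infty$ and $\beta=0$.
\end{theorem}

\section{Discussion on Tail Effect}\label{S5}
The function $g$ has the following informal interpretation. One cluster with $\psi^2=yC\xi^2$ moves the stopping point to about $xC$, where $x^2=x+y$. The cluster raises the variance by an amount worth $yC$ clusters. It prolongs sampling by only $(x-1)C$, because further sampling dilutes it. The difference is $Cg(y)$. There are about $C$ opportunities for such a cluster, which leads to \eqref{Delta}.

As an example, take simple random sampling with $P(X>x)=x^{-3}$ for $x\ge1$. Then $\mu=3/2$, $G_X=1/5$ and $\xi^2=24/175$. For $\delta\ge1$, Corollary~\ref{C1} gives
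\[
C-E(N)\sim4(56/27)^{3/2}\sqrt C\approx11.9\sqrt C .
\]

For a comparison of the two procedures, let $X$ equal $1$ or $2$ with equal probability. Then $\tau=\pm1/2$, $\psi=-\tau/9$ and $w=\tau e$ for a fixed function $e$ with $|e|^2=8/9$. This gives $\beta=208/9$. For $\delta=2$, the difference $E(N)-C$ is bounded, whereas $E(Q)-C$ grows like $C^{2/3}$.

The simulations of \citet{SCH} give values of $C-\overline N$ near $7$, $9$ and $30$ for gamma, lognormal and Pareto incomes, the last with index five. All three distributions fall under Theorem~\ref{T2}(ii), so those experiments do not reach the range in which the shortfall diverges.

\section{Concluding Remarks}\label{S6}
A finite variance suffices for the first-order properties of both procedures. At second order they differ. For $\delta\ge1$, the purely sequential procedure exceeds $C$ on average by at most a bounded number of clusters, and it falls short by an unbounded number exactly when the fourth moment is infinite. The two-stage procedure multiplies the relative bias of the pilot variance estimator by $C$. Our second-order results concern the sample size only; we do not obtain a rate for the coverage probability.

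\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
Throughout, AN1 and AN2 hold and $C$ is large. The letters $K$ and $c$ denote positive constants that do not depend on $n$ or $\omega$ and may change from line to line. For $y\ge0$, let $h(y)=\min(y^2,y)$. Then $h(y+y')\le4\{h(y)+h(y')\}$, and $h(Ky)\le K^2h(y)$ for $K\ge1$. On $[-1/8,\infty)$ we have
\[
g(0)=g'(0)=0,\qquad g''(y)=2(1+4y)^{-3/2},\qquad c\,h(|y|)\le g(y)\le Kh(|y|).
\]
The definitions give
\begin{equation}\label{basic}
|D_i|+|w_i|\le K(1+T_i),\quad |\psi_i-\theta p_iT_i/\mu|\le K,\quad
-K\le\zeta\le K\sum_{i\le b}(1+T_i^2).
\end{equation}
Put $\Lambda=C^2Eh((1+T^2)/C)\ge1$. By \eqref{basic} and $\xi>0$, we have $c\Lambda\le\Delta(C)\le K\Lambda$. By monotone convergence, $\Lambda$ is bounded if $ET^4<\infty$ and tends to infinity otherwise.

For $x=(u,f)$ with $u>-\mu$, direct calculation gives $\Gamma(Z_0+x)=G_X+\ip{\ell}{x}-|w(x)|^2/(\mu+u)$. Hence
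\begin{equation}\label{grad}
\ip{\nabla\Gamma(Z_0+x)}{D}=\psi-\frac{2\ip{w(x)}{w}}{\mu+u}+\frac{|w(x)|^2\tau}{(\mu+u)^2}.
\end{equation}
Let $\Psi(x)=E\ip{\nabla\Gamma(x)}{D}^2$. Derivatives written without a base point are taken at $Z_0$. Expanding \eqref{grad} and its square, we get $\Psi(Z_0)=\xi^2$ and
\begin{equation}\label{deriv}
\Gamma''(D,D)=-\frac{2|w|^2}{\mu},\quad \Psi'x=-\frac{4\ip{w(x)}{\chi}}{\mu},\quad
\xi^2\beta=\frac{E\Psi''(D,D)}2-\frac{4E(\psi|w|^2)}{\mu},
\end{equation}
the last when $ET^3<\infty$. Finally, put
\begin{gather*}
\bS_{n,s}=\sum_{i\le n,\ i\in s}D_i,\qquad \bS_n=\sum_s\bS_{n,s}=n(\widehat Z_n-Z_0),\qquad \sigma_n=\sum_s|\bS_{n,s}|,\\
\bW_n=\sum_{i\le n}\{D_i\otimes D_i-E(D_i\otimes D_i)\},\qquad A_n=\frac1n\sum_{i\le n}(1+T_i^2),
\end{gather*}
where $\bW_n$ carries the Hilbert--Schmidt norm. Define $M_n$ and $R_n$ by
\begin{equation}\label{decomp}
M_n=\frac{\ip{\ell}{\bW_n\ell}+\Psi'\bS_n}{\xi^2},\qquad \frac{nV_n^2}{\xi^2}=n+M_n+R_n .
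\end{equation}
Indexed by rounds, $\bS_{n,s}$, $\bW_n$ and $M_n$ are centred random walks. The steps of $M_n$ are distributed as $\zeta$.

The first lemma collects standard facts. We abbreviate ``uniformly continuous in probability'', in the sense of \citet{An}, to u.c.i.p.

\begin{lemma}\label{L1}
Let $\Sigma_j=X_1+\dots+X_j$ be a centred random walk in a separable Hilbert space. Let $\mathcal T$ be an integrable stopping time for a filtration to which the walk is adapted and of which its future steps are independent.

\noindent(i) Suppose $E|X_1|^2<\infty$. Then $\max_{i\le j}|\Sigma_i|^2/j$ is uniformly integrable, and $P(\sup_{i\ge j}|\Sigma_i|/i>\eta)=o(1/j)$ for every $\eta>0$. Also $|\Sigma_j|=o(j^{3/5})$ a.s., $\Sigma_j/\sqrt j$ is u.c.i.p., and $E\max_{j\le\mathcal T}|\Sigma_j|^2\le4E|X_1|^2E\mathcal T$.

\noindent(ii) If $\Phi$ is real valued with a bounded Lipschitz derivative, then
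\[
E\Phi(\Sigma_{\mathcal T})=\Phi(0)+E\sum_{0\le j<\mathcal T}d(\Sigma_j),\qquad
d(x)=E\{\Phi(x+X_1)-\Phi(x)-\Phi'(x)X_1\}.
\]
Here $|d(x)|\le KEh(|X_1|)$, with $K$ depending only on the two bounds for $\Phi'$. In particular, $Eh(|\Sigma_{\mathcal T}|)\le K\,E\mathcal T\,Eh(|X_1|)$ with an absolute constant $K$.
\end{lemma}
\begin{proof}
(i) Split each step into a bounded centred part and a centred part of small variance. Doob's inequalities in $L^4$ and $L^2$, respectively, give the uniform integrability. It implies $P(\max_{i\le2j}|\Sigma_i|>\eta j)=o(1/j)$, and we sum this over $j,2j,4j,\dots$. The next two claims follow from Kolmogorov's inequality, with the Borel--Cantelli lemma on dyadic blocks for the first of them. The last claim follows from Doob's inequality and Wald's second identity.

(ii) Write $\Phi(\Sigma_{\mathcal T})-\Phi(0)$ as a telescoping sum. Its terms are bounded by $K|X_j|\mathbf 1(\mathcal T\ge j)$, whose expectations are summable, so we may condition term by term. The bound on $d$ is Taylor's formula. For the last claim take $\Phi(x)=\sqrt{1+|x|^2}-1$, which lies between two constant multiples of $h(|x|)$.
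\end{proof}

\begin{lemma}\label{L2}
(i) Always $|u_i|\le Kn$, $V_n^2\le Kn$ and $A_n\le K(1+|\bW_n|/n)$. If $\widehat\mu_n\ge\mu/2$, then $V_n^2\le KA_n$. Also $P(\widehat\mu_n<\mu/2)\le Ke^{-cn}$.

\noindent(ii) There is $\eta>0$ such that $|\bS_n|\le\eta n$ implies
\[
A_n\le K(1+V_n^2),\qquad |R_n|\le K\left\{1+\frac{\sigma_n^2}{n}+(1+\sigma_n)\frac{|\bW_n|}{n}\right\}.
\]
(iii) If $ET^4<\infty$, then $R_n=R_n^0+o(1)$ a.s., where $R_n^0$ is u.c.i.p., uniformly integrable, a.s.\ $o(n^{1/5})$, and has mean $\beta$.
\end{lemma}
\begin{proof}
(i) We have $V_n^2\le(2/n)\sum u_i^2$ and $0\le\ip{\widehat f_n}{f_i}\le\widehat\mu_n$. Hence $|u_i|\le p_iT_i/\widehat\mu_n+K$, and $\sum p_iT_i/\widehat\mu_n=n$. This gives the bounds on $u_i$ and $V_n^2$. The bound on $A_n$ follows from $\sum\tau_i^2\le nE\tau^2+|\bW_n|$. For the last claim, truncate the non-negative $T_i$ at a large constant and use the inequality of \citet{Ho}.

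(ii) For small $\eta$, the ratio $\widehat\theta_n/\widehat\mu_n$ is bounded away from zero and the stratum averages of the $T_i$ are bounded. Since $u_i-p_i\widehat\theta_nT_i/\widehat\mu_n$ is bounded, the stratum sample variances of the $T_i$ are at most $K(1+V_n^2)$. This proves the first bound.

Put $\widehat\ell=\nabla\Gamma(\widehat Z_n)$. Within each stratum, $u_i-\ip{\widehat\ell}{D_i}$ is constant. Therefore
\begin{equation}\label{exact}
nV_n^2=n\Psi(\widehat Z_n)+\ip{\widehat\ell}{\bW_n\widehat\ell}
+\sum_s\frac1{n_s-1}\Big\{\sum_{i\in s}\ip{\widehat\ell}{D_i}^2-\ip{\widehat\ell}{\bS_{n,s}}^2\Big\}.
\end{equation}
The three terms are, in order,
\[
n\xi^2+\Psi'\bS_n+O(\sigma_n^2/n),\qquad \ip{\ell}{\bW_n\ell}+O(\sigma_n|\bW_n|/n),\qquad O(A_n+\sigma_n^2/n).
\]
Together with (i), this proves the second bound.

(iii) Now Lemma~\ref{L1}(i) applies to $\bW_n$ as well, so $\sigma_n+|\bW_n|=o(n^{3/5})$ a.s. One more term of Taylor's formula in \eqref{exact}, and the strong law, give $R_n=R_n^0+o(1)$ a.s., with
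\[
\xi^2R_n^0=\frac{\Psi''(\bS_n,\bS_n)}{2n}+\frac{2\Gamma''(\bS_n,\bW_n\ell)}{n}
+\sum_s\frac{E\ip{\ell}{\bS_{n,s}}^2-\ip{\ell}{\bS_{n,s}}^2}{n_s}.
\]
This is a fixed continuous polynomial of degree two in the $\bS_{n,s}/\sqrt n$ and $\bW_n/\sqrt n$. The first three properties thus follow from Lemma~\ref{L1}(i). Its mean is $\frac12E\Psi''(D,D)+2E\{\psi\Gamma''(D,D)\}=\xi^2\beta$, by \eqref{deriv}.
\end{proof}

A very large income can make $V_n^2$ small, through the denominator in \eqref{V}. The next lemma shows that this rarely causes early stopping.

\begin{lemma}\label{L3}
Under AN3, $P(V_n^2\le\xi^2n/C\text{ for some }n\in[m,0.9C])=o(1/C)$.
\end{lemma}
\begin{proof}
Let $v(x)=\sum_s(\pi_s^2/a_s)\operatorname{Var}_s(xT-2U)$, where the variance is taken in stratum $s$. Then $v(\theta)=\mu^2\xi^2$. We first show that, for each $\varepsilon>0$,
\begin{equation}\label{lower}
P\{\widehat\mu_n^2V_n^2<v(\widehat\theta_n)-\varepsilon\}\le Ke^{-cn}.
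\end{equation}
Write each sample variance as half the average squared difference over pairs, and discard the pairs with $\max(T_i,T_j)>L$. If $T_i\le L$, then $\ip{\widehat f_n}{f_i}$ and $U_i$ lie in $[0,L]$ and differ by at most $L\|\widehat f_n-f_0\|_\infty$. Thus, when $\widehat\mu_n>0$,
\[
\widehat\mu_n^2V_n^2\ge v_{n,L}(\widehat\theta_n)-KL^2\|\widehat f_n-f_0\|_\infty .
\]
Here $v_{n,L}$ is a quadratic polynomial whose coefficients are linear combinations of $U$-statistics with bounded kernels. Their means do not depend on $n$ and tend to the coefficients of $v$ as $L\to\infty$. Fix $L$ large. By \citet{Ho}, a fixed deviation of such a $U$-statistic from its mean has exponentially small probability. The same holds for $\|\widehat f_n-f_0\|_\infty$, since monotonicity reduces it to finitely many values and left limits. As $\widehat\theta_n\in[0,1]$, this proves \eqref{lower}.

Since $m$ is at least a positive power of $C$, the events in \eqref{lower} for $n\ge m$ have total probability $o(1/C)$. We exclude them. If $\varepsilon$ and $\eta'$ are small, then $|\bS_n|\le\eta'n$ now implies $V_n^2>0.9\xi^2$. If $T$ is bounded, the bounded differences inequality gives $P(|\bS_n|>\eta'n)\le Ke^{-cn}$, and the proof is complete.

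Let $T$ be unbounded. For any fixed $\rho>0$, Lemma~\ref{L1}(i) disposes of all $n\ge\rho C$. By AN3, $v(0)>0$. For $x>0$ we have $v(x)>0$, because $xT-2U$ is unbounded. Take $\varepsilon<\frac12\min_{[0,1]}v$. Then $V_n^2\le\xi^2n/C$ forces
\[
\sum_{i\le n}T_i\ge c_1\sqrt{nC},
\]
with $c_1>0$ independent of $\rho$. Let $j\le\rho C$ run through $m,2m,4m,\dots$, and put $x_j=c_1\sqrt{jC}$. If the last display holds for some $n\in[j,2j)$, then $\sum_{i\le2j}\min(T_i,x_j)\ge x_j$. For small $\rho$, this sum has mean at most $x_j/2$. Markov's inequality for its fourth central moment bounds the probability by
\[
K\,jE\min\{T^4/(jC)^2,1\}+K/C^2 .
\]
The sum over $j$ is at most
\[
\frac KC\,E\left[T^2\min\left\{1,\frac{T^2}{mC}\right\}\right]+\frac{K\log C}{C^2},
\]
which is $o(1/C)$ by dominated convergence.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{T1}.}
The strong law in Hilbert space gives $\sigma_n+|\bW_n|+|M_n|=o(n)$ a.s. By \eqref{decomp} and Lemma~\ref{L2}(ii), $V_n^2\to\xi^2$ a.s. Hence $N$ is finite, and
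\[
CV_N^2/\xi^2\le N\le m+b+C\{V_{N-b}^2+(N-b)^{-\delta}\}/\xi^2 .
\]
Since $m\to\infty$ and $m/C\to0$, we get $N/C\to1$ a.s. Likewise $Q/C\to1$ a.s.

Let $n_*$ be the last $n$ with $\widehat\mu_n<\mu/2$, or zero if there is none. By Lemma~\ref{L2}(i), $En_*^2<\infty$. Let $N'$ be the minimum of $N$ and a fixed multiple of $b$. If $N'>m+n_*+b$, the rule did not stop at $n=N'-b$, and so $n\le KCA_n$. As $nA_n$ increases with $n$, in all cases
\begin{equation}\label{Nsq}
N'^2\le(m+n_*+b)^2+KCN'A_{N'} .
\end{equation}
Wald's identity gives $EN'^2\le KC^2+KC\,EN'$, and hence $EN'^2\le KC^2$. By monotone convergence, $EN^2\le KC^2$. Thus $N/C$ is uniformly integrable and $E(N)/C\to1$. The variables $V_m^2\le KA_m+Km\mathbf 1(\widehat\mu_m<\mu/2)$ are also uniformly integrable, so $E(Q)/C\to1$.

Finally, Taylor's formula and Lemma~\ref{L1}(i) give
\[
\sqrt n(\widehat G_n-G_X)=n^{-1/2}\sum_{i\le n}\psi_i+o(1)\quad\text{a.s.}
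\]
The coverage statements follow from the random central limit theorem of \citet{An} and Slutsky's theorem.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T2}.}
We approximate $N$ by a concave function of $M_N$ and compute the mean of that function by Lemma~\ref{L1}(ii).

\smallskip\noindent\emph{Step 1: bounds at the stopping time.}
Put
\[
\sigma^*=\max_{n\le N}\sigma_n,\qquad W^*=|\bW_N|+|\bW_N-\bW_{N-b}|,\qquad R^*=|R_N|+|R_{N-b}| .
\]
A step of $\bW_n$ or $M_n$ has norm at most $K\sum(1+T_i^2)$, the sum being over the round. Lemma~\ref{L1} and $EN\le KC$ therefore give
\begin{equation}\label{stop}
E\sigma^{*2}\le KC,\qquad Eh(W^*/C)+Eh(|M_N|/C)\le K\Lambda/C .
\end{equation}
For the last step of $\bW_n$, we have bounded its $h$-value by the sum over all rounds up to $N$ and used Wald's identity. Inequality \eqref{Nsq} holds for $N$ too. With $NA_N\le K(N+W^*)$ and $y\le1+h(y)$, it yields
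\begin{equation}\label{Nbound}
N\le K\{C+n_*+C\,h(W^*/C)^{1/2}\}.
\end{equation}

Let $\Omega$ be the event that $N>0.9C$ and $|\bS_n|\le\eta n$ for all $n\ge C/2$. By Lemmas~\ref{L1}(i) and~\ref{L3}, $P(\Omega^c)=o(1/C)$. On $\Omega$, Lemma~\ref{L2}(ii) and the stopping inequality $V_N^2\le\xi^2N/C$ give
\[
W^*\le KNA_N\le KN^2/C .
\]
So $(W^*/N)^2$ is at most $KW^*/C$. It is also at most $K(W^*/C)^2$, and hence at most $Kh(W^*/C)$. Applying Lemma~\ref{L2}(ii) at $N$ and $N-b$, we obtain
\begin{equation}\label{Rstar}
R^*\mathbf 1_\Omega\le K\{1+\sigma^{*2}/C+(1+\sigma^*)h(W^*/C)^{1/2}\}.
\end{equation}
By \eqref{stop} and the Cauchy--Schwarz inequality, $E(R^*\mathbf 1_\Omega)\le K\sqrt\Lambda$.

\smallskip\noindent\emph{Step 2: inversion of the boundary.}
Let $\kappa=C^{-\delta}/\xi^2$ and $\varphi(x)=x^2-x-\kappa x^{1-\delta}$. By \eqref{decomp}, the inequality in \eqref{N} is equivalent to $C\varphi(n/C)\ge M_n+R_n$. Let
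\[
\mathcal E=C\varphi(N/C)-M_N-R_N\ge0
\]
be the excess. On $\Omega$ the inequality fails at $N-b$, and the steps of $M_n$ are bounded below. Hence
\begin{equation}\label{excess}
\mathcal E\le KN/C+R^*\quad\text{on }\Omega .
\end{equation}

Uniformly for $x\ge3/4$,
\[
\varphi'(x)=2x-1+O(\kappa),\quad \varphi''(x)=2+O(\kappa),\quad 1+4\varphi(x)=(2x-1)^2(1+O(\kappa)).
\]
Let $r$ be the inverse of $\varphi$ on $[3/4,\infty)$, extended to the left of $\varphi(3/4)$ by its tangent line. Then $r(0)=C_\delta/C$, and $r'$ is bounded and Lipschitz uniformly in $C$. Moreover, uniformly for $y\ge-1/8$,
\begin{equation}\label{r}
r'(y)=(1+O(\kappa))(1+4y)^{-1/2},\qquad r''(y)=-(1+O(\kappa))\,g''(y).
\end{equation}
On $\Omega$ we have $N=Cr((M_N+R_N+\mathcal E)/C)$. Therefore
\begin{equation}\label{mvt}
N-Cr(M_N/C)=(R_N+\mathcal E)\,r'(y^*)\quad\text{on }\Omega,
\end{equation}
with $y^*$ between $M_N/C$ and $\varphi(N/C)$. By Step 1 and \eqref{excess}, the integral of its absolute value over $\Omega$ is $O(\sqrt\Lambda)$.

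Next, $r(y)\le K(1+\sqrt y)$ for $y\ge0$, and $M_N\ge-KN$. So
\[
C|r(M_N/C)|\le K\{C+N+C\,h(|M_N|/C)^{1/2}\}.
\]
By \eqref{stop}, \eqref{Nbound} and the Cauchy--Schwarz inequality,
\begin{equation}\label{bad}
E\big[\{N+C|r(M_N/C)|\}\mathbf 1_{\Omega^c}\big]\le KC\,P(\Omega^c)+K\{C\Lambda P(\Omega^c)\}^{1/2}=o(\sqrt\Lambda).
\end{equation}
We conclude that
\begin{equation}\label{EN}
E(N)=C\,Er(M_N/C)+O(\sqrt\Lambda).
\end{equation}

\smallskip\noindent\emph{Step 3: the effect of curvature.}
By Lemma~\ref{L1}(ii),
\[
Er(M_N/C)=r(0)+E\sum_{0\le n<N}d(M_n/C),\qquad
d(x)=E\left[\frac{\zeta^2}{C^2}\int_0^1(1-t)\,r''\!\left(x+\frac{t\zeta}C\right)dt\right].
\]
The sum has $N/b$ terms. Let $d_0=Eg(\zeta/C)$, which is given by the same integral with $g''(t\zeta/C)$ in place of $r''(x+t\zeta/C)$. For every $x$,
\[
|d(x)|\le KEh(|\zeta|/C)\le Kd_0 .
\]
For large $C$ we have $\zeta/C\ge-1/16$. Also $g''(x+y)/g''(y)=1+O(|x|)$ uniformly for $y\ge-1/16$ and $|x|\le1/16$. Hence \eqref{r} gives
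\[
d(x)=-\{1+O(\kappa+|x|)\}\,d_0\qquad(|x|\le1/16).
\]
By the strong law and Theorem~\ref{T1}, $\max_{n\le N}|M_n|/C\to0$ a.s. If $d_0>0$, the sum divided by $Cd_0/b$ therefore tends to $-1$ a.s. It is bounded in absolute value by the uniformly integrable variable $KN/C$. Consequently
\begin{equation}\label{curv}
C\,Er(M_N/C)=C_\delta-(1+o(1))\,C^2d_0/b .
\end{equation}
If $d_0=0$, then $\zeta=0$ a.s.\ and \eqref{curv} is trivial.

\smallskip\noindent\emph{Step 4: identification of $d_0$.}
Let $y_i=\psi_i^2/(C\xi^2)$, $y=\sum_{i\le b}y_i$ and $e=\zeta/C-y$. Then $Ee^2\le K/C^2$ and $E\min(y,1)^2\le Eh(y)\le K\Lambda/C^2$. Since $g''$ is bounded and $0\le g'(y)\le K\min(y,1)$,
\[
|g(y+e)-g(y)|\le K\{|e|\min(y,1)+e^2\},\qquad
\Big|g(y)-\sum_{i\le b}g(y_i)\Big|\le K\sum_{i<j\le b}y_iy_j .
\]
The right sides have means $O(\sqrt\Lambda/C^2)$ and $O(1/C^2)$, the second by independence. So $C^2d_0/b=\Delta(C)+O(\sqrt\Lambda)$. With \eqref{EN} and \eqref{curv}, this gives
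\[
E(N)=C_\delta-(1+o(1))\Delta(C)+O(\sqrt\Lambda).
\]
As $\Delta(C)$ and $\Lambda$ have the same order, part (i) and the first claim of part (ii) follow.

\smallskip\noindent\emph{Step 5: the constant.}
Assume the hypotheses of \eqref{const}. Then $\Lambda$ is bounded, and $C^2d_0\to E\zeta^2$ by dominated convergence. In \eqref{mvt}, $r'(y^*)$ is bounded and tends to one in probability. In view of \eqref{bad} and \eqref{curv}, it suffices to show that $R_N\mathbf 1_\Omega$ and $\mathcal E\mathbf 1_\Omega$ are uniformly integrable, with means tending to $\beta$ and $EJ^2/(2EJ)$.

Let $n_C=b\lceil C/b\rceil$. The variables $\max_{n\le2n_C}\sigma_n^2/C$ are uniformly integrable by Lemma~\ref{L1}(i). By Doob's inequality and Wald's second identity, the largest displacement of $\bS_{n,s}$ from $\bS_{2n_C,s}$ over $2n_C\le n\le N$ has second moment at most $KE(N-2n_C)^+=o(C)$. So $\sigma^{*2}/C$ is uniformly integrable. The last term of \eqref{Rstar} is the product of $(1+\sigma^*)/\sqrt C$, whose square is uniformly integrable, and a variable bounded in $L^2$. Hence $R^*\mathbf 1_\Omega$ is uniformly integrable, and so is $\mathcal E\mathbf 1_\Omega$ by \eqref{excess}. By Lemma~\ref{L2}(iii) and $N/C\to1$, we have $R_N-R^0_{n_C}\to0$ in probability. Thus $E(R_N\mathbf 1_\Omega)\to\beta$.

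For the excess we use the nonlinear renewal theorem of \citet{LS77}; see \citet[Theorem 4.1]{W82}. It concerns a non-arithmetic random walk with finite positive drift, plus a perturbation $\lambda_j$ such that the future steps are independent of the past of both. If $\lambda_j$ is u.c.i.p.\ and $\max_{i\le j}|\lambda_i|/j\to0$ in probability, then the excess at first passage over a level tending to infinity converges in distribution. The limit has density $P(J>x)/EJ$, where $J$ is the first ascending ladder height of the walk. Since the limit is continuous, weak and strict passage give the same result.

Let $\Pi_n=n\xi^2/(V_n^2+n^{-\delta})$, with $V_b=0$. For $n<m$ we have $\Pi_n\le\xi^2n^{1+\delta}<C$. So $N$ is the first $n$ with $\Pi_n\ge C$. Now
\[
\Pi_n=\frac{n}{1+(M_n+R_n)/n+n^{-\delta}/\xi^2},
\]
where $M_n=o(n^{3/5})$ and $R_n=o(n^{1/5})$ a.s. Since $\delta\ge1$, expansion gives
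\[
\Pi_n=(n-M_n)+\left\{M_n^2/n-R_n^0-\mathbf 1(\delta=1)/\xi^2+o(1)\right\}\quad\text{a.s.}
\]
The walk $n-M_n$ has steps distributed as $b-\zeta$. The term in braces is adapted, u.c.i.p.\ and a.s.\ $o(n)$. The theorem therefore applies to $\Pi_N-C$. Finally,
\[
\mathcal E=\frac{N^2}{C\Pi_N}(\Pi_N-C),
\]
and the first factor tends to one a.s. So $\mathcal E$ has the same limit law, whose mean is $EJ^2/(2EJ)$. This proves \eqref{const}.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{C1}.}
Part (i) follows from Theorem~\ref{T2} and $C_\delta=C+O(1)$.

For (ii), \eqref{basic} gives $P(\psi^2/\xi^2>y)\sim c_0\{\theta/(\mu\xi)\}^\gamma y^{-\gamma/2}$, and
\[
\Delta(C)=C^2\int_0^\infty g'(y)\,P(\psi^2/\xi^2>Cy)\,dy .
\]
For $2<\gamma<4$ we use dominated convergence. The substitution $y=t(1+t)$, for which $g(y)=t^2$, shows that $\int_0^\infty g'(y)y^{-\gamma/2}dy=2B(2-\gamma/2,\gamma-2)$. For $\gamma=4$ and fixed $\varepsilon>0$, the range outside $[1/(\varepsilon C),\varepsilon]$ contributes $O(1)$. On that range we use the tail asymptotics and $g'(y)\sim2y$ as $y\to0$, and then let $\varepsilon\to0$.

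For (iii), dominated convergence gives $\Lambda=o(C^{2-q/2})$. For the last claim, note that $\Lambda/C\ge E\{T^2\mathbf 1(T^2>C)\}$. Under simple random sampling, this tail of a finite integral can be made to decrease as slowly as we please. Choose it so that its ratio to $|\varepsilon(C)|+1/C$ tends to infinity, and apply Theorem~\ref{T2}(i).\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T3}.}
By \eqref{Q}, $0\le Q-CV_m^2/\xi^2\le b+m\mathbf 1(V_m^2\le\xi^2m/C)$. Lemma~\ref{L3} gives
\begin{equation}\label{EQ}
E(Q)=C\,E(V_m^2)/\xi^2+O(1).
\end{equation}
We claim that
\begin{equation}\label{bias}
E(V_m^2)=E\ip{\nabla\Gamma(Z_0+D/m)}{D}^2+\frac{E\Psi''(D,D)}{2m}+o(1/m).
\end{equation}

The derivatives of $\Gamma$ of orders one to four are bounded on the convex set
\[
\mathcal D=\{(u,f):u\ge\mu/2,\ |f|\le2u/\sqrt\mu\}.
\]
Fix a stratum, and relabel two of its pilot clusters as $1$ and $2$. Put
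\[
e=D_1-D_2,\quad x_0=Z_0+\frac{D_1+D_2}m,\quad \bS^\circ=\bS_m-D_1-D_2,\quad q(x)=\tfrac12\ip{\nabla\Gamma(x)}{e}^2 .
\]
By exchangeability, the sample variance of the $u_i$ in this stratum has mean $Eq(\widehat Z_m)$, where $q(\widehat Z_m)=0$ if $\widehat\mu_m=0$. Since $|f_i|\le\sqrt{T_i}$, the set $\mathcal D$ contains $Z_0$, $Z_0+D_1/m$ and $x_0$ once $m$ exceeds a constant. It contains $\widehat Z_m=x_0+\bS^\circ/m$ whenever $\widehat\mu_m\ge\mu/2$.

Let $\mathcal B$ be the event that the first coordinate of $\bS^\circ$ is below $-m\mu/4$. It is independent of $(D_1,D_2)$ and has exponentially small probability, as in Lemma~\ref{L2}(i). Off $\mathcal B$, we have $\widehat\mu_m\ge\mu/2$, and $q(\widehat Z_m)$ differs from its second-order Taylor polynomial at $x_0$ by at most
\[
K|e|^2\,\frac{|\bS^\circ|^2}{m^2}\,\min\left(1,\frac{|\bS^\circ|}m\right).
\]
On $\mathcal B$, the difference is at most $Km^2+K|e|^2(1+|\bS^\circ|^2/m^2)$. Both contributions have mean $o(1/m)$, by independence and the uniform integrability of $|\bS^\circ|^2/m$. The linear Taylor term has mean zero. Dominated convergence in the quadratic term then gives
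\[
Eq(\widehat Z_m)=Eq(x_0)+\frac{Eq''(\widetilde D,\widetilde D)}{2m}+o(1/m),
\]
where $\widetilde D$ is an independent copy of $D$. Averaged over strata with weights $a_s$, the second term becomes $E\Psi''(D,D)/(2m)$. By symmetry,
\[
Eq(x_0)=E\ip{\nabla\Gamma(x_0)}{D_1}^2-E\{\ip{\nabla\Gamma(x_0)}{D_1}\ip{\nabla\Gamma(x_0)}{D_2}\}.
\]
Replace $x_0$ by $Z_0+D_1/m$ in the first term and by $Z_0$ in the second. Multiplied by $m$, the two errors are dominated by $K|D_1||D_2|(|D_1|+|D_2|)$, which is integrable. They converge to
\[
2\psi_1\Gamma''(D_1,D_2)\quad\text{and}\quad \psi_2\Gamma''(D_1+D_2,D_1)+\psi_1\Gamma''(D_1+D_2,D_2).
\]
Both limits have mean zero, and $E(\psi_1\psi_2)=0$. This proves \eqref{bias}.

Let $x=\tau/(m\mu)$, so that $x\ge-K/m$. By \eqref{grad},
\[
\psi^{(m)}:=\ip{\nabla\Gamma(Z_0+D/m)}{D}=\psi-\frac{|w|^2}{m\mu}\,\frac{2+x}{(1+x)^2}.
\]
The variable $m\{(\psi^{(m)})^2-\psi^2\}$ tends to $-4\psi|w|^2/\mu$. It is bounded by $K|D|^3$, by the derivative bounds on $\mathcal D$. If $ET^3<\infty$, then \eqref{deriv}, \eqref{EQ} and \eqref{bias} give part (ii).

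Let $ET^3=\infty$. As $T\to\infty$, the bound $|f|\le\sqrt T$ gives $|w|^2\sim\theta\tau^2/\mu\sim\tau\psi$. Hence, uniformly in $m$,
\[
\psi^{(m)}=\psi\left[1-(1+o(1))\{1-(1+x)^{-2}\}\right],\qquad
\psi^2-(\psi^{(m)})^2=(1+o(1))\,\psi^2\{1-(1+x)^{-4}\}.
\]
For fixed $L$, the clusters with $T\le L$ contribute $O(1/m)$ to the means of both $\psi^2-(\psi^{(m)})^2$ and $\psi^2\{1-(1+x)^{-4}\}$. For large $L$ the latter variable is positive when $T>L$, and Fatou's lemma shows that $m$ times its mean tends to infinity. The two means are therefore asymptotically equivalent. Part (i) now follows from \eqref{EQ} and \eqref{bias}.\qed

\begin{remark}\label{R1}
The computational formulas in \citet{SCH} use $\widehat F_n(x)$ without splitting its jump at $x$. Suppose $F$ has no atoms. Then distinct clusters a.s.\ share no income, so every jump is at most $K/n$. Their convention changes $\widehat G_n$ by $O(1/n)$. Apart from a constant in each stratum, it changes $u_i$ by at most $KT_i/(n\widehat\mu_n)$. It thus changes $V_n$ by at most $K\min\{1,A_n^{1/2}/(n\widehat\mu_n)\}$, and $R_n$ by $O(A_n)$ when $\widehat\mu_n\ge\mu/2$. Lemma~\ref{L2}(i),(ii) and \eqref{lower} remain valid for large $n$, and $E(V_m^2)$ changes by $O(1/m)$. Hence Theorem~\ref{T1}, Theorem~\ref{T2} apart from \eqref{const}, Corollary~\ref{C1} and Theorem~\ref{T3}(i) hold for those formulas too.
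\end{remark}

\begin{remark}\label{R2}
If $H/C\to\infty$, then \eqref{stop} and \eqref{Nbound} give $E(N-H)^+\le KC\Lambda/(H-KC)=o(\Lambda)$. So Theorem~\ref{T2} also holds for the capped rule $\min(N,H)$.
\end{remark}

\end{document}
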